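# The Sample Size Needed to Estimate the Broad Sense Heritability of a Bounded Trait

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bley, Lei, Zhou and Shen estimate broad-sense heritability by kernel ridge regression. Their theory assumes a bounded genetic value, and their best numerical results use a quadratic kernel. We determine how many individuals are needed when boundedness and low interaction order hold together. Suppose that $p$ independent loci, with unknown genotype frequencies, interact to order at most $d\ge2$, and that the squared range of the genetic value is at most $L$ phenotypic variances. With $k=\lceil L/\rho\rceil$ and $p\ge k^{5/2}$, the sample size needed for accuracy $\rho$ is of exact order $\rho^{-1}(k^{(d+1)/2}\sqrt{\log p}+k\log p)$. For a bounded quadratic trait, the minimax error is of order $(\log p/n^2)^{1/5}+(\log p/n)^{1/2}$, although the genetic value cannot be predicted with squared error below order $n^{-1/3}$. We also quantify the cost of examining only $m$ loci at a time.

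## 1 Introduction

Heritability tells a geneticist how much of the variation in a trait genotype can account for, even before the responsible variants are found. The narrow-sense version counts additive effects only, while the broad-sense version includes dominance and epistasis. For a phenotype $Y$ and a vector $\mathbf Z\in\{0,1,2\}^p$ of single nucleotide polymorphisms (SNPs), the model and the broad-sense heritability are
$$
Y=g(\mathbf Z)+\epsilon,\qquad H^2=\frac{\mathrm{Var}[g(\mathbf Z)]}{\mathrm{Var}[Y]}.\tag{1}
$$

Most statistical theory concerns linear $g$. For example, Dicker (2014) proposed moment estimators with error of order $\sqrt p/n+n^{-1/2}$ from $n$ individuals when the design covariance is known. Verzelen and Gassiat (2018) proved this rate optimal and obtained the corresponding rates under sparsity. Kong and Valiant (2018) relaxed the distributional assumptions. Applied to all interactions of order $d$, moment estimators have error of order $p^{d/2}/n+n^{-1/2}$. The difficulty is visible in practice: Hivert et al. (2021) could estimate additive-by-additive variance only imprecisely from about 250,000 unrelated individuals.

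Bley et al. (2024) instead fit $g$ by kernel ridge regression and substitute the fitted and residual variances into the heritability ratio. Their analysis assumes sub-Gaussian errors and a bounded $g$, which are their conditions (C1) and (C2). Their first simulation design has independent SNPs, and the polynomial kernel of degree two performs best. Boundedness serves there as a regularity condition.

For a polynomial, however, boundedness is a strong restriction. Dinur et al. (2007) showed that a bounded low-degree function on the Boolean cube is close to a function of few coordinates. Eskenazis and Ivanisvili (2022) used the Bohnenblust–Hille inequality to learn such a function to squared error $\rho$ from $O(\rho^{-(d+1)}\log p)$ random examples; see also Eskenazis et al. (2023) and, for uniform error, van Doornmalen et al. (2026). Their thresholding method tolerates noise, and its held-out residual variance estimates $H^2$ with error of order $(\log p/n)^{1/(d+1)}$. For large $p$, this is the best rate we can extract from earlier work.

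We ask for the best possible rate. For a bounded trait of interaction order $d\ge2$, with $p\ge n$ and $\log p=o(n)$, the answer is
$$
\left(\frac{\log p}{n^2}\right)^{1/(d+3)}+\left(\frac{\log p}{n}\right)^{1/2}.\tag{2}
$$
When $p$ is polynomial in $n$, the exponent thus improves from $1/(d+1)$ to $2/(d+3)$. We also find the exact dependence on the size of the bound, which plays the part of an effective number of loci.

The closest rates of this form come from signal detection in Gaussian noise. Gayraud and Ingster (2012) and Kotekal and Gao (2023) studied sparse additive signals, where the separation rate contains the square root of the product of a dimension and $\log p$. Ingster and Suslina (2015) and Butucea and Gayraud (2016) treated functions of few variables and sparse submatrices. Those papers assume sparsity and test whether the signal is zero. Here no exact sparsity is assumed, the design is random with unknown frequencies, and the variance of a nonzero signal must be estimated.

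Section 2 describes the estimator and bounds its error. Section 3 gives the lower bounds, and Section 4 discusses the assumptions. Proofs are in Appendix A.

*Notations*: We write $\sigma_Y^2=\mathrm{Var}[Y]>0$ and $[p]=\{1,\dots,p\}$, with $p\ge3$. The genotype distribution is $P$, and $\|\cdot\|_q$ is the $L^q$ norm under the population. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$, and $\circ$ is the entrywise product. We set $\|X\|_{\psi_2}=\inf\{t:\mathbb E e^{X^2/t^2}\le2\}$. Positive constants $c,C,\rho_0$ depend only on the fixed parameters $d,\kappa,\delta$ below, and on $\gamma$ where it appears. The symbol $\asymp$ means equality up to such constants.

## 2 Methodology

We observe $n$ independent copies of $(\mathbf Z,Y)$ from model (1). Fix an integer $d\ge2$ and constants $\kappa\ge3$ and $0<\delta\le1/4$. The parameter $L\ge1$ may grow with $n$ and $p$. Let $\mathcal P(L,p)$ be the class of populations satisfying the following conditions.

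- **(A1) (Sub-Gaussian Errors)** $\mathbb E[\epsilon\mid\mathbf Z]=0$ and $\|\epsilon\|_{\psi_2}\le\kappa\sigma_Y$.
- **(A2) (Bounded Range)** $(\max g-\min g)^2\le L\sigma_Y^2$.
- **(A3) (Interaction Order)** $g$ belongs to the space $\mathcal V$ of sums of functions of at most $d$ loci each.
- **(A4) (Linkage Equilibrium)** The loci are independent, and each genotype at each locus has probability at least $\delta$.

Conditions (A1) and (A2) are scale-free forms of (C1) and (C2) of Bley et al. (2024), except that (A1) permits heteroscedastic errors. The space $\mathcal V$ contains the reproducing kernel Hilbert space (RKHS) of the kernel $(1+\mathbf z^T\mathbf z'/p)^d$. The frequencies in (A4) are unknown and need not be in Hardy–Weinberg proportions.

The ratio of a squared range to a variance also underlies the Castle–Wright effective number of factors (Castle, 1921). For an additive trait with equal effects and fixed heritability, the smallest admissible $L$ is of the order of the number of causal loci.

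Let $g=\sum_{|S|\le d}g^S$ be the orthogonal ANOVA decomposition under $P$. Here $g^S$ depends only on the loci in $S$ and has mean zero in each of them. Put $V_S=\|g^S\|_2^2$, so that $H^2=\sigma_Y^{-2}\sum_{S\ne\emptyset}V_S$. Rank the loci by $\mathrm{Inf}_j=\sum_{S\ni j}V_S$, and let $T_k$ consist of the first $\min(k,p)$ loci.

The first proposition is a version of classical inequalities for bounded polynomials (Littlewood, 1930; Bačkurs and Bavarian, 2014). We include a proof for completeness.

**Proposition 1.** *Under (A2)–(A4), for every integer $k\ge1$,*
$$
\sum_{S\not\subseteq T_k}V_S\le CL\sigma_Y^2/k .
$$

Thus about $L/\rho$ loci carry all but $O(\rho)$ of the heritability. Our estimator builds a kernel on such loci without accurately estimating their interaction coefficients.

Fix $\gamma\in(0,1]$, an accuracy $\rho\le\rho_0$ and an integer $m$, and set
$$
k=\lceil L/\rho\rceil,\qquad k^\gamma\le m\le k,\qquad R=\lceil k/m\rceil,\qquad s=2dm .
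$$
The choice $m=k$ is statistically optimal, and smaller values save computation. Split the sample into six folds of size $N=\lfloor n/6\rfloor$, and put $\eta=\sqrt{s\log p/N}$.

For a product distribution $Q$, let $e^Q_{j,0}=1,e^Q_{j,1},e^Q_{j,2}$ be the Gram–Schmidt orthonormalization of $1,z_j,z_j^2$ under $Q$. Throughout, $\alpha\in\{0,1,2\}^p$ has at most $d$ nonzero entries, and $e^Q_\alpha=\prod_je^Q_{j,\alpha_j}$. For a vector $\mathbf b=(b_\alpha)$ and a family $\mathcal S$ of sets, $\mathbf b_{\mathcal S}$ keeps the entries with $\mathrm{supp}(\alpha)\in\mathcal S$ and sets the others to zero.

*Step 1.* Standardize all phenotypes by the mean and standard deviation of fold 1. Let $\hat P$ be the product of the single-locus empirical distributions in that fold.

*Step 2.* Let $\hat b_\alpha$ be the average of $Ye^{\hat P}_\alpha(\mathbf Z)$ over fold 2. For a family $\mathcal S$, put
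$$
u_{\mathcal S}=\sum_{\mathrm{supp}(\alpha)\in\mathcal S}\hat b_\alpha e^{\hat P}_\alpha .
$$

*Step 3.* Give each locus an independent uniform color in $[R]$. The *pattern* of a set is the set of its colors. Nonempty sets of at most $d$ loci have at most $R^d$ possible patterns. For such a pattern $\pi$ and sets $I,J$ of at most $s$ loci, define
$$
\mathcal S_\pi(I,J)=\{S\subseteq J:\ S\not\subseteq I,\ |S|\le d,\ S\text{ has pattern }\pi\}.
$$
Score each of these families by
$$
\Psi(\mathcal S)=\mathrm{MoM}[Yu_{\mathcal S}(\mathbf Z)]-A\eta\|\hat{\mathbf b}_{\mathcal S}\| .
$$
Here MoM is the median of the means of $\lceil56s\log p\rceil$ equal blocks of fold 3, and $A=A(d,\kappa,\delta)$ is fixed in the proof. Choose
$$
\hat J_\pi\in\operatorname*{argmin}_{|I|\le s}\ \max_{|J|\le s}\ \Psi(\mathcal S_\pi(I,J)).
$$
Let $\hat{\mathcal F}$ be the family of sets of at most $d$ loci, including $\emptyset$, that lie in some $\hat J_\pi$.

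*Step 4.* Let $\tilde P$ be the product of the single-locus empirical distributions in fold 4. Define the kernel
$$
\tilde K(\mathbf z,\mathbf z')=\sum_{\mathrm{supp}(\alpha)\in\hat{\mathcal F}}e^{\tilde P}_\alpha(\mathbf z)e^{\tilde P}_\alpha(\mathbf z').
$$
With $\bar Y$ and $\hat\sigma_Y^2$ the sample mean and variance in fold 6, the estimator is
$$
\tilde H^2=\frac{U-\bar Y^2}{\hat\sigma_Y^2},\qquad U=\frac1{N^2}\sum_{i\in\text{fold }5}\ \sum_{i'\in\text{fold }6}Y_iY_{i'}\tilde K(\mathbf Z_i,\mathbf Z_{i'}).
$$
If any quantity is undefined, set $\tilde H^2=0$.

The score measures the evidence that $J$ contains variance missed by $I$. The function $u_{\mathcal S}$ may be mostly noise, with squared norm of order $s^d/N$. Its covariance with $Y$ nevertheless tracks the variance in $\mathcal S$, and this noise adds only about $\eta\sqrt{s^d/N}$ to the error in measuring that covariance. The selection borrows from median-of-means tournaments (Lugosi and Mendelson, 2019) and color coding (Alon et al., 1995). The statistic $U$ is a cross-product statistic in the tradition of Haseman and Elston (1972) and Dicker (2014).

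The next two propositions assume that, for a sufficiently large $C$,
$$
n\ge\frac C\rho\left(\frac km\right)^d\left(m^{(d+1)/2}\sqrt{\log p}+m\log p\right).\tag{3}
$$

**Proposition 2.** *Under (A1)–(A4) and (3), with probability at least $0.9$,*
$$
\sum_{S\notin\hat{\mathcal F}}V_S\le C\rho\,\sigma_Y^2 .
$$

**Proposition 3.** *Under (A1), (A3), (A4) and (3), with probability at least $0.9$,*
$$
\Big|\tilde H^2-\sigma_Y^{-2}\sum_{\emptyset\ne S\in\hat{\mathcal F}}V_S\Big|\le C\rho .
$$

Proposition 3 does not use (A2). Hence, even if $L$ is chosen too small, $\tilde H^2\le H^2+C\rho$ with probability at least $0.9$. Step 3 examines $p^{O(m)}$ families, so the two propositions give the following theorem.

**Theorem 4.** *Under (A1)–(A4) and (3), $|\tilde H^2-H^2|\le C\rho$ with probability at least $0.8$. The estimator can be computed in $np^{O(m)}$ arithmetic operations.*

## 3 Optimality

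Let $n^*(\rho,L,p)$ be the least sample size at which some estimator is within $\rho$ of $H^2$ with probability at least $3/4$, for every population in $\mathcal P(L,p)$. Throughout this section,
$$
\rho\le\rho_0,\qquad k=\lceil L/\rho\rceil,\qquad p\ge k^{5/2}.\tag{4}
$$

**Proposition 5.** *Under (4),*
$$
n^*(\rho,L,p)\ge\frac c\rho\left(k^{(d+1)/2}\sqrt{\log p}+k\log p\right).
$$
*This holds even if the errors are independent of the genotypes and every locus is known to be $\mathrm{Binomial}(2,1/2)$. For $d\in\{2,3\}$, one may also restrict $g$ to the RKHS of the polynomial kernel of degree $d$.*

Apply Theorem 4 with $\rho$ divided by a constant and with $m=k$. Together with Proposition 5, this gives the main result.

**Theorem 6.** *Under (4),*
$$
n^*(\rho,L,p)\asymp\frac1\rho\left[\left(\frac L\rho\right)^{(d+1)/2}\sqrt{\log p}+\frac L\rho\log p\right].
$$

For fixed $L$, solving for $\rho$ yields (2). If $p\ge n$ and $\log p=o(n)$, then (4) holds for large $n$ at any constant multiple of (2). The case $d=2$ gives the minimax rate for the quadratic-kernel model of Bley et al. (2024) with independent SNPs.

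Recovering the genetic value is harder by a polynomial factor, as a standard Bayesian argument shows.

**Proposition 7.** *Assume (4) and $n\le ck^d/\rho$. Then no estimator $\hat g$ satisfies $\|\hat g-g\|_2^2\le\rho$ with probability at least $3/4$ throughout $\mathcal P(L,p)$.*

For pairwise epistasis at fixed accuracy, and apart from logarithms, heritability therefore needs $L^{3/2}$ individuals while prediction needs at least $L^2$.

Our last result concerns the size of the search. Call a statistic an *$m$-locus statistic* if it is a sum of functions, each depending on the whole phenotype vector and on the genotypes at no more than $m$ loci. Examples are quadratic forms in a polynomial kernel matrix of degree at most $m$, and sums of thresholded association statistics for sets of at most $m$ loci. This is the notion of low coordinate degree (Kunisky, 2024), with loci as coordinates.

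**Proposition 8.** *Assume (4) with $L=1$, and let $1\le m\le k$. If*
$$
n\le\frac c\rho\left(\frac km\right)^dm^{(d+1)/2}\sqrt{\log p},
$$
*then every $m$-locus statistic has root mean squared error greater than $\rho$ as an estimator of $H^2$ at some population in $\mathcal P(1,p)$.*

For fixed $L$, this threshold agrees with (3) whenever $\log p\le m^{d-1}$. It is evidence that the trade-off in Theorem 4 is the right one. It is not a lower bound on the running time of arbitrary algorithms.

## 4 Discussion

Under a bound on the range of the genetic value, the number of genotyped SNPs affects the required sample size only logarithmically. A kernel that weights all SNPs equally does not exploit this. For independent loci, each entry $\mathbf Z_i^T\mathbf Z_{i'}/p$ has variance $O(1/p)$. When $p\gg n^2$, the linear and quadratic kernel matrices are therefore within $o_p(1)$, in Frobenius norm, of nonrandom matrices. A fit with a fixed ridge added to either matrix then asymptotically ignores the genotypes. Bley et al. (2024) proposed learning the kernel from the data as future work, and Theorem 6 shows what this can achieve in their model.

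The upper bound uses only that the loci are independent and take values in known finite sets with probabilities at least $\delta$. It therefore also applies to independent haplotype blocks with this property.

Some restriction on linkage disequilibrium is necessary, and pairwise independence is not enough. Let $\mathbf h_1,\dots,\mathbf h_p$ be the rows of a Hadamard matrix, and code each locus by $x_j=2(z_j-1)^2-1$. Draw $\mathbf x$ uniformly from $\{\pm\mathbf h_1,\dots,\pm\mathbf h_p\}$, choosing between the two homozygotes by independent fair coins. The loci are pairwise independent and $\mathrm{Binomial}(2,1/2)$. For random signs $\omega_i$, put
$$
g=p^{-2}\sum_i\omega_i(\mathbf x^T\mathbf h_i)^2 .
$$
This function has interaction order two, satisfies $|g|\le1$ everywhere, and equals $\omega_i$ at $\pm\mathbf h_i$. Until a row is drawn twice, the trait $Y=g(\mathbf Z)$ is indistinguishable from a fair coin. Hence order $\sqrt p$ individuals are needed even to distinguish $H^2=1$ from $H^2=0$.

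The results are theoretical, and we have run no numerical study. The search is impractical for large $m$, and the constants deteriorate for rare variants. Highly polygenic traits have large $L$ and benefit less. We have not determined the rate for $p<k^{5/2}$. For $d\ge4$, our lower bound uses dominance interactions, so the smaller RKHS class might be easier.

## Appendix A Proofs

Throughout, $\ell=\log p$ and $\rho_0$ is sufficiently small. In particular, $k\ge1/\rho_0$ is large.

### A.1 Auxiliary results

We use four published results.

**(F1)** Under (A4), $\|u\|_q\le Cq^{d/2}\|u\|_2$ for all $u\in\mathcal V$ and $q\ge2$ (O'Donnell, 2014, Theorem 10.21). By Hölder's inequality, also $\|u\|_2\le C\|u\|_1$.

**(F2)** Let $X_1,\dots,X_N$ be independent and centered, with $\|X_i\|_q\le\sigma q^{d/2}$ for all $q\ge2$. Then $|\sum_iX_i|\le C\sigma(\sqrt{Nx}+x^{d/2})$ with probability at least $1-2e^{-x}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

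**(F3)** For $N$ i.i.d. variables with variance $\sigma^2$ and $1\le x\le N/9$, the median of $\lceil8x\rceil$ block means is within $C\sigma\sqrt{x/N}$ of the mean with probability at least $1-e^{-x}$ (Lugosi and Mendelson, 2019, Theorem 2).

**(F4)** Let $\boldsymbol\Phi$ be an $n\times D$ matrix with i.i.d. centered rows of identity covariance. Suppose that the rows have squared length at most $CD$ and that their projections on unit vectors have eighth moments at most $C$. Then $\|\boldsymbol\Phi\|_{op}^2\le C'(n+D)$ with probability at least $1-1/D$. This follows from Tikhomirov (2018, Theorem 1), after adding rows if $n<2D$.

The following lemma accounts for the estimated frequencies.

**Lemma 9.** *Let $Q$ be a product distribution, and let $\chi_j$ be the largest absolute difference between the genotype frequencies of $Q$ and $P$ at locus $j$. Suppose that $\chi_J=(\sum_{j\in J}\chi_j^2)^{1/2}\le c$. For indices supported in $J$, put*
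$$
G_{\alpha\alpha'}=\mathbb E_P[e^Q_\alpha e^Q_{\alpha'}],\qquad a_\alpha=\mathbb E[Ye^P_\alpha],\qquad b_\alpha=\mathbb E[Ye^Q_\alpha].
$$
*Then $\|\mathbf G-\mathbf I\|_{op}\le C\chi_J$ and $\|\mathbf b-\mathbf a\|\le C\chi_J\|g\|_2$.*

*Proof.* Let $\Delta_j$ act on the $j$th coordinate by $e^P_{j,r}\mapsto e^Q_{j,r}-e^P_{j,r}$. It annihilates functions that do not depend on $z_j$. Its norm on $L^2(P)$ is at most $C\chi_j$, because Gram–Schmidt is Lipschitz in frequencies that are bounded below.

The operator $\mathcal T=\prod_{j\in J}(\mathrm{Id}+\Delta_j)$ maps $e^P_\alpha$ to $e^Q_\alpha$. For $u\in\mathcal V$ depending only on $J$, expanding the product and applying Cauchy–Schwarz gives
$$
\begin{aligned}
\|\mathcal Tu-u\|_2&\le\sum_{\emptyset\ne B\subseteq J}\ \prod_{j\in B}(C\chi_j)\Big(\sum_{S\supseteq B}\|u^S\|_2^2\Big)^{1/2}\\
&\le\big(e^{C^2\chi_J^2}-1\big)^{1/2}\,2^{d/2}\|u\|_2\le C\chi_J\|u\|_2 .
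\end{aligned}
$$
Both claims follow, since $\mathbf G$ is the matrix of $\mathcal T^*\mathcal T$ and $b_\alpha-a_\alpha=\mathbb E_P[g\,(\mathcal T-\mathrm{Id})e^P_\alpha]$. ∎

### A.2 Proof of Proposition 1

Center $g$, so that $|g|\le r:=\max g-\min g$. Fix $B\subseteq[p]$, and for $j\in B$ put $u_j=\sum_{S\cap B=\{j\}}g^S$.

For $t\in[0,1]$, the polynomial $\sum_St^{|S\cap B|}g^S(\mathbf z)$ is the mean of $g$ after each locus in $B$ is independently resampled with probability $1-t$. It is therefore bounded by $r$. Its derivative at zero is $\sum_{j\in B}u_j(\mathbf z)$, so Markov's inequality for polynomials gives $|\sum_{j\in B}u_j|\le2d^2r$.

Fix the loci outside $B$. Each $u_j$ is then a mean-zero function of $z_j$ alone. Its absolute value is at most its range, and these ranges add up to the range of the sum. Thus $\sum_{j\in B}|u_j|\le4d^2r$ everywhere, and (F1) gives $\sum_{j\in B}\|u_j\|_2\le Cr$.

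Now choose $B$ uniformly at random. Whenever $\mathrm{Inf}_j>0$, we have $\|u_j\|_2\ge\|u_j\|_2^2/\sqrt{\mathrm{Inf}_j}$. Moreover,
$$
\mathbb E_B\big[1_{j\in B}\|u_j\|_2^2\big]=\sum_{S\ni j}2^{-|S|}V_S\ge2^{-d}\,\mathrm{Inf}_j .
$$
Hence $\sum_j\sqrt{\mathrm{Inf}_j}\le Cr$. In particular, $\sqrt{\mathrm{Inf}_j}\le Cr/k$ outside $T_k$, and
$$
\sum_{S\not\subseteq T_k}V_S\le\sum_{j\notin T_k}\mathrm{Inf}_j\le Cr^2/k .
$$
Condition (A2) completes the proof. ∎

### A.3 Proof of Proposition 2

Put $\theta=\rho R^{-d}$. Since $R\le2k/m$, condition (3) gives $N\theta\ge s^{(d+1)/2}\sqrt\ell+s\ell$. Consequently,
$$
\eta^2\le\theta,\qquad \eta\sqrt{s^d/N}\le\theta,\qquad N\ge k/\rho\ge\rho^{-2}.\tag{5}
$$
As $s\ge k^\gamma$ and $k$ is large, we also have $R^d\le e^s$.

*Fold 1 and the colors.* By (A1) and (F1), $Y$ has bounded kurtosis. With probability at least $0.99$, the standardized phenotype therefore has $|\mathbb EY|\le1$ and $1/2\le\sigma_Y^2\le2$. From now on $Y$ and $g$ are standardized, which changes neither the assumptions nor $H^2$. Then
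$$
\|Y\|_q\le Cq^{d/2}\quad(q\ge2),\qquad \mathbb E[Y^2u^2]\le C\|u\|_2^2\quad(u\in\mathcal V).\tag{6}
$$

By Hoeffding's inequality, with probability at least $0.99$, the distribution $\hat P$ has $\max_j\chi_j^2\le C\ell/N$. Lemma 9 then applies to every $|J|\le s$, with $\chi_J\le C\eta$.

By Chernoff's inequality, with probability at least $1-ke^{-m/3}\ge0.99$, no color occurs more than $2m$ times in $T_k$. The set $T^\pi$ of loci in $T_k$ with colors in $\pi$ then has size at most $s$.

Condition on fold 1 and the colors, on these three events. Define $a_\alpha$ and $b_\alpha$ for all $\alpha$ as in Lemma 9 with $Q=\hat P$, and put $\boldsymbol\xi=\hat{\mathbf b}-\mathbf b$. Note that $\|\mathbf a_{\mathcal S}\|^2=\sum_{S\in\mathcal S}V_S$. Let $\mathbf a'$ keep the entries of $\mathbf a$ supported in $T_{N^2}$. Proposition 1 and (5) give
$$
\|\mathbf a-\mathbf a'\|^2\le CL/N^2\le C\eta^2 .
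$$
Below, $\mathcal S$ ranges over the families $\mathcal S_\pi(I,J)$.

*Fold 3.* There are at most $e^s(p+1)^{2s}\le p^{6s}$ families. Given fold 2, the variable $Yu_{\mathcal S}$ has mean $\mathbf b_{\mathcal S}^T\hat{\mathbf b}$. By (6) and Lemma 9, its variance is at most $C\|\hat{\mathbf b}_{\mathcal S}\|^2$. Also, $\|\mathbf b_{\mathcal S}-\mathbf a'_{\mathcal S}\|\le C\eta$.

Apply (F3) with $x=7s\ell$. With probability at least $1-p^{-s}$, all families satisfy
$$
\big|\mathrm{MoM}[Yu_{\mathcal S}]-(\mathbf a'_{\mathcal S})^T\hat{\mathbf b}\big|\le A\eta\|\hat{\mathbf b}_{\mathcal S}\|\tag{7}
$$
for a constant $A=A(d,\kappa,\delta)$. This is the constant used in Step 3.

*Fold 2.* We claim that, with probability at least $0.99$, all families satisfy
$$
|(\mathbf a'_{\mathcal S})^T\boldsymbol\xi|\le C\sqrt\theta\,\|\mathbf a'_{\mathcal S}\| .\tag{8}
$$
The vector $\mathbf a'_{\mathcal S}$ is determined by $\pi$, $I\cap T_{N^2}$ and $J\cap T_{N^2}$. It therefore takes at most $N^{7s}$ values, whatever the size of $p$.

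For a nonzero value, let $u$ have coefficient vector $\mathbf a'_{\mathcal S}/\|\mathbf a'_{\mathcal S}\|$ in the basis $e^{\hat P}_\alpha$. Then $\|u\|_2\le2$, and we must bound the deviation of the fold average of $Yu$ from its mean.

By (6), some $y_0\le C(\log N)^{d/2}$ satisfies $\mathbb P(|Y|>y_0)\le N^{-2}$. Replacing $Y$ by $Y1_{|Y|\le y_0}$ leaves the fold unchanged with probability at least $1-1/N$. It changes $\mathbb E[Yu]$ by at most $\|Y\|_4\|u\|_4/N\le C/N$. Now apply (F1) and (F2) with $x=8s\log N$. Except with probability $1/N+2N^{-s}$, all the deviations are at most
$$
C(\log N)^d\big(\sqrt{s/N}+s^{d/2}/N\big).
$$
Write $N=ts^{(d+1)/2}/\theta$, where $t\ge1$. Since $1/\theta\le k^{d+1}\le s^{(d+1)/\gamma}$, we have $\log N\le C\log(ts)$. Since $d\ge2$, each term in the last parentheses is at most $\sqrt\theta\,(ts)^{-1/4}$. This proves (8).

*The selected sets.* We have
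$$
(\mathbf a'_{\mathcal S})^T\hat{\mathbf b}=\|\mathbf a'_{\mathcal S}\|^2+(\mathbf a'_{\mathcal S})^T(\mathbf b-\mathbf a)+(\mathbf a'_{\mathcal S})^T\boldsymbol\xi .
$$
Lemma 9, (5), (7) and (8) therefore give
$$
\|\mathbf a'_{\mathcal S}\|^2-C\sqrt\theta\|\mathbf a'_{\mathcal S}\|-2A\eta\|\hat{\mathbf b}_{\mathcal S}\|\ \le\ \Psi(\mathcal S)\ \le\ 2\|\mathbf a_{\mathcal S}\|^2+C\theta .\tag{9}
$$

Let $t_\pi$ be the sum of $V_S$ over sets of pattern $\pi$ not contained in $T_k$. Every member of $\mathcal S_\pi(T^\pi,J)$ is such a set. Comparing $\hat J_\pi$ with the candidate $T^\pi$, we obtain
$$
\max_{|J|\le s}\Psi(\mathcal S_\pi(\hat J_\pi,J))\le2t_\pi+C\theta .
$$

Now take $\mathcal S=\mathcal S_\pi(\hat J_\pi,T^\pi)$ and put $v_\pi=\|\mathbf a_{\mathcal S}\|^2=\|\mathbf a'_{\mathcal S}\|^2$. Let $\zeta_\pi$ be the norm of the part of $\boldsymbol\xi$ supported in $T^\pi$. Then $\|\hat{\mathbf b}_{\mathcal S}\|\le\sqrt{v_\pi}+C\eta+\zeta_\pi$, so (9) yields $\Psi(\mathcal S)\ge v_\pi/2-C\theta-2A\eta\zeta_\pi$. Hence
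$$
v_\pi\le4t_\pi+C\theta+4A\eta\zeta_\pi .
$$
By (6), $\mathbb E\zeta_\pi^2\le Cs^d/N$. By (5) and Markov's inequality, $\eta\sum_\pi\zeta_\pi\le CR^d\theta=C\rho$ with probability at least $0.99$. Proposition 1 gives $\sum_\pi t_\pi\le C\rho$.

Every component outside $\hat{\mathcal F}$ is counted in some $t_\pi$ or $v_\pi$. The exceptional probabilities add up to less than $0.1$, which completes the proof. ∎

### A.4 Proof of Proposition 3

Relations (5) and (6) did not use (A2). Condition on the colors and folds 1–3, on the standardization event above. Let $J=\bigcup_\pi\hat J_\pi$, so that $|J|\le R^ds$.

The family $\hat{\mathcal F}$ is closed under taking subsets. Hence the span $\mathcal W$ of the $e^Q_\alpha$ with support in $\hat{\mathcal F}$ does not depend on $Q$. Its dimension is at most $CR^ds^d$. The $L^2(P)$ projection of $g$ on $\mathcal W$ is $w=\sum_{S\in\hat{\mathcal F}}g^S$.

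For $Q=\tilde P$ we have $\mathbb E\chi_J^2\le|J|/N\le\rho$. Thus $\chi_J^2\le100\rho$ with probability at least $0.99$. Write $w=\sum c_\alpha e^{\tilde P}_\alpha$, and let $\mathbf G$ be the Gram matrix of this basis of $\mathcal W$ under $P$. The vector with entries $\beta_\alpha=\mathbb E[Ye^{\tilde P}_\alpha]$ equals $\mathbf G\mathbf c$. Since $\mathbf G^2=2\mathbf G-\mathbf I+(\mathbf G-\mathbf I)^2$, Lemma 9 gives
$$
\|\boldsymbol\beta\|^2=2\mathbb E_Pw^2-\mathbb E_{\tilde P}w^2+O(\rho).
$$

Given the genotype counts at every locus of fold 4, each individual in that fold has distribution $\tilde P$. Therefore $\mathbb E_{\tilde P}w^2$ is a conditional expectation of the fold average of $w^2$. It has mean $\mathbb E_Pw^2$ and variance at most $\|w\|_4^4/N\le C\rho^2$.

Given fold 4, $U$ is the inner product of two independent averages of the vector $(Ye^{\tilde P}_\alpha)_\alpha$. By (6) and Lemma 9, this vector has covariance $\boldsymbol\Gamma\preceq C\mathbf I$. So $U$ has mean $\|\boldsymbol\beta\|^2$ and variance
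$$
\frac{2\boldsymbol\beta^T\boldsymbol\Gamma\boldsymbol\beta}N+\frac{\mathrm{tr}(\boldsymbol\Gamma^2)}{N^2}\le C\left(\frac1N+\frac{R^ds^d}{N^2}\right)\le C\rho^2 .
$$

Finally, $\bar Y$ and $\hat\sigma_Y^2$ have mean squared errors at most $C/N\le C\rho^2$, and $\mathbb E_Pw^2-(\mathbb EY)^2=\sum_{\emptyset\ne S\in\hat{\mathcal F}}V_S$. Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Proposition 5

We compare a trait whose causal loci are hidden in the panel with the same trait driven by variables outside the panel. The tool is a soft-covering bound in the spirit of Wyner (1975) and Steinberg (1998).

**Lemma 10.** *Let $X=(X_1,\dots,X_r)$ have i.i.d. coordinates with a finitely supported law $\mu$, and let $(q_x)$ be positive probability densities. Suppose that $\mathbb P(X\notin\mathcal G)\le\varepsilon$ and that*
$$
\int q_x^2/q_{x'}\le\exp\big(\tau\,\#\{j:x_j\ne x'_j\}\big)\qquad\text{for all }x,x'\in\mathcal G .
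$$
*Draw an i.i.d. array $(X_{j,l})_{j\le r,\,l\le M}$ from $\mu$ and independent uniform indices $l_1,\dots,l_r\in[M]$. Draw $\mathbf Y$ from $q_x$ with $x=(X_{j,l_j})_j$. Then the total variation distance between the joint law of the array and $\mathbf Y$, and the product of their marginal laws, is at most*
$$
\varepsilon+\tfrac12\big[(1+e^\tau/M)^r-1\big]^{1/2}.
$$

*Proof.* We may assume $\varepsilon<1$. Put $\bar q_x=1_{\mathcal G}(x)q_x$ and $\bar q=\mathbb E\bar q_X$. Let $F$ be the average of $\bar q_{(X_{j,l_j})_j}$ over all index vectors, so that $\mathbb EF=\bar q$. Truncation removes mass at most $\varepsilon$ from each law. The distance is therefore at most
$$
\varepsilon+\tfrac12\mathbb E\int|F-\bar q|\le\varepsilon+\tfrac12\Big(\int\mathrm{Var}[F]/\bar q\Big)^{1/2}.
$$

Consider two index vectors that agree exactly on a set $I$. The corresponding terms of $F$ are independent if $I=\emptyset$. Otherwise their covariance is at most $\mathbb E\big[(\mathbb E[\bar q_X\mid X_I])^2\big]$. By Cauchy–Schwarz over $X_{I^c}$, with $0/0=0$,
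$$
\frac{\mathbb E\big[(\mathbb E[\bar q_X\mid X_I])^2\big]}{\bar q}\le\mathbb E\,\frac{\bar q_X^2}{\mathbb E[\bar q_X\mid X_{I^c}]} .
$$
The last denominator is $\mathbb P(\mathcal G\mid X_{I^c})$ times a mixture of densities $q_{x'}$, where $x'\in\mathcal G$ agrees with $X$ outside $I$. By Jensen's inequality, the integral of the right side is at most
$$
e^{\tau|I|}\,\mathbb E\big[1_{\mathcal G}(X)/\mathbb P(\mathcal G\mid X_{I^c})\big]\le e^{\tau|I|}.
$$
Two uniform index vectors agree exactly on $I$ with probability at most $M^{-|I|}$. Summing over $I\ne\emptyset$ proves the lemma. ∎

Let every locus be $\mathrm{Binomial}(2,1/2)$. Set
$$
h=10\rho,\qquad r=\lfloor c_1k\rfloor,\qquad D=r^d,\qquad M=\lfloor p/(dr)\rfloor .
$$
The small constants $c_1$, $c_2$ and $\rho_0$ are chosen in that order. Form $dr$ disjoint groups of $M$ loci, indexed by $(a,j)\in[d]\times[r]$. By (4), $r/M\le Cp^{-1/5}$. If $\tau\le\ell/10$, the bound in Lemma 10 is thus at most $\varepsilon+Cp^{-1/20}$.

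**Case 1: $\ell\le k^{d-1}$.** The first term of the claimed bound dominates. Since observations can be discarded, it suffices to rule out
$$
n=\lfloor c_2\rho^{-1}k^{(d+1)/2}\sqrt\ell\rfloor .
$$
Note that $n\ge r^{(d+1)/2}$.

*The two populations.* Code a genotype $z$ by $x=\sqrt2(z-1)$ if $d\le3$, and by $x=2(z-1)^2-1$ if $d\ge4$. In either case $x$ has mean zero and variance one, and $x^2\le2$. For $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\mathbf I_D)$, put
$$
f_{\boldsymbol\omega}(\mathbf x)=\sqrt{h/D}\sum_{j_1,\dots,j_d\in[r]}\omega_{j_1\dots j_d}\,x_{1,j_1}\cdots x_{d,j_d}.\tag{10}
$$
Let $Y$ be $f_{\boldsymbol\omega}(\mathbf x)$ plus an independent standard normal variable.

Under the alternative, $x_{a,j}$ codes a uniformly chosen locus of group $(a,j)$, the same locus for all individuals. Under the null, $\mathbf x$ has the same distribution but is independent of $\mathbf Z$. Thus the null has $g=0$, $\epsilon=Y$ and $H^2=0$.

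With probability at least $0.95$ over $\boldsymbol\omega$,
$$
h/2\le\mathrm{Var}[f_{\boldsymbol\omega}]\le2h,\qquad \max|f_{\boldsymbol\omega}|\le C\sqrt{hr},\qquad \|f_{\boldsymbol\omega}(\mathbf x)\|_{\psi_2}\le1 .
$$
The first statement follows from Chebyshev's inequality. The second is a union bound over at most $3^{dr}$ normal variables of variance at most $2^dh$. The third follows from $\mathbb E_{\boldsymbol\omega}\mathbb E_{\mathbf x}[e^{f_{\boldsymbol\omega}^2}-1]\le Ch$ and Markov's inequality.

For small $c_1$, both populations then lie in $\mathcal P(L,p)$ and satisfy the additional restrictions of the proposition. The alternative has $H^2>2\rho$.

*Total variation.* Let $\mathbf X_{a,j}\in\mathbb R^n$ be the sampled columns of $\mathbf x$. Given these columns, integrating out $\boldsymbol\omega$ shows that the phenotype vector is $\mathcal N(\mathbf 0,\mathbf I+h\mathbf K)$, where
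$$
\mathbf K=\mathbf K_1\circ\cdots\circ\mathbf K_d,\qquad \mathbf K_a=r^{-1}\sum_j\mathbf X_{a,j}\mathbf X_{a,j}^T .
$$
We pass from the alternative to the null in $d$ steps. Step $a$ replaces the columns $(\mathbf X_{a,j})_j$ by columns independent of the panel. In that step, condition on all other columns of $\mathbf x$ and on the panel outside the groups $(a,j)$. The two conditional laws are exactly those compared in Lemma 10.

Let $\mathbf W$ be the entrywise product of the $\mathbf K_{a'}$ with $a'\ne a$. Put
$$
\mathbf B_j=(\mathbf X_{a,j}\mathbf X_{a,j}^T-\mathbf I)\circ\mathbf W,\qquad \nu=n^2r^{1-d},
$$
so that $\mathbf K=\mathbf I\circ\mathbf W+r^{-1}\sum_j\mathbf B_j$. Let $\mathcal G$ be the event that
$$
h\|\mathbf K\|_{op}\le\tfrac12\qquad\text{and}\qquad\Big\|\sum_{j\in I}\mathbf B_j\Big\|_F^2\le C\nu|I|\quad\text{for all }I\subseteq[r].\tag{11}
$$
We show that it fails with unconditional probability at most $1/(100d)$.

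First, $\mathbf K=\boldsymbol\Phi\boldsymbol\Phi^T/D$, where the rows of $\boldsymbol\Phi$ list the orthonormal monomials in (10). By (F1) and (F4), with probability at least $1-1/D$,
$$
h\|\mathbf K\|_{op}\le C\rho(1+n/D)\le C(\rho+c_2)\le\tfrac12 .
$$
The middle inequality uses $\ell\le k^{d-1}$.

Second, for $i\ne i'$ we have $\mathbb EW_{ii'}^2=r^{1-d}$ and $\mathbb EW_{ii'}^4\le Cr^{2-2d}$. The diagonal of $\mathbf B_j$ is bounded, and it vanishes if $d\ge4$. For $d\le3$ we have $n\ge r^{d-1}$, so $n\le\nu$. Therefore
$$
\mathbb E\max_j\|\mathbf B_j\|_F^2\le4\,\mathbb E\sum_{i\ne i'}W_{ii'}^2+Cn1_{d\le3}\le C\nu .
$$
For $j\ne j'$, group the terms of $\mathrm{tr}(\mathbf B_j\mathbf B_{j'})$ by unordered pairs of individuals, including the diagonal pairs. Given $\mathbf W$, these terms are centered and uncorrelated. Hence
$$
\mathbb E\sum_{j\ne j'}[\mathrm{tr}(\mathbf B_j\mathbf B_{j'})]^2\le Cr^2\big(n^2r^{2-2d}+n1_{d\le3}\big)\le C\nu^2 .
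$$
Here we used $r\le n$, and $n^3\ge r^{2d}$ when $d\le3$. By Markov's inequality, the Gram matrix of the $\mathbf B_j$ has operator norm at most $C\nu$, except with probability $1/(200d)$. This gives the second part of (11).

Now take two configurations in $\mathcal G$ that differ only on $I$, with phenotype covariances $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$. The matrix $\mathbf E=\boldsymbol\Gamma'^{-1/2}(\boldsymbol\Gamma-\boldsymbol\Gamma')\boldsymbol\Gamma'^{-1/2}$ has operator norm at most $1/2$. A Gaussian integral gives
$$
\log\int q_x^2/q_{x'}=-\tfrac12\log\det(\mathbf I-\mathbf E^2)\le\|\boldsymbol\Gamma-\boldsymbol\Gamma'\|_F^2\le\frac{Ch^2\nu}{r^2}|I|\le Cc_2^2\ell|I| .
$$
So Lemma 10 applies with $\tau=\ell/10$. Averaging over the conditioning and adding the $d$ steps, the two mixtures are at total variation distance at most $0.01+Cp^{-1/20}\le0.1$.

Suppose that an estimator had accuracy $\rho$ with probability $3/4$ throughout the class. It would exceed $\rho$ with probability at least $0.7$ under the alternative mixture and at most $0.3$ under the null mixture. This is a contradiction.

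**Case 2: $\ell>k^{d-1}$.** It suffices to rule out $n=\lfloor c_2k\ell/\rho\rfloor$, which is at least $r$. Use only $r$ groups, the coding $x=\sqrt2(z-1)$, and the additive function $f=\sqrt{h/r}\sum_jx_j$.

This function has variance $h$ and satisfies $|f|\le\sqrt{2hr}$. By Hoeffding's inequality, $\|f(\mathbf x)\|_{\psi_2}\le1$. The null and the alternative, defined as before, therefore lie in the class.

Let $\mathbf X$ be the $n\times r$ matrix of coded causal columns. By (F4), the event $\mathcal G=\{\|\mathbf X\|_{op}^2\le Cn\}$ has probability at least $1-1/r$. For two configurations in $\mathcal G$ that differ only on $I$,
$$
\log\int q_x^2/q_{x'}=\frac hr\Big\|\sum_{j\in I}(\mathbf X_j-\mathbf X'_j)\Big\|^2\le\frac{Chn}r|I|\le\frac\ell{10}|I| .
$$
One application of Lemma 10 gives the same contradiction. ∎

### A.6 Proof of Proposition 7

Use the alternative (10) with known causal loci. The posterior of $\boldsymbol\omega$ is normal with covariance
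$$
\boldsymbol\Sigma=\big(\mathbf I+(h/D)\boldsymbol\Phi^T\boldsymbol\Phi\big)^{-1}\preceq\mathbf I .
$$
For $n\le ck^d/\rho$, we have $\mathrm{tr}\,\boldsymbol\Sigma\ge D-2^dhn\ge D/2$. By Anderson's and Chebyshev's inequalities, every ball of squared radius $D/10$ has posterior probability at most $C/D$.

The monomials in (10) are orthonormal, so $\|\hat g-g\|_2^2\le\rho=h/10$ places $\boldsymbol\omega$ in such a ball, with center determined by $\hat g$. The average success probability is therefore at most $C/D$. The prior gives mass at least $0.95$ to $\mathcal P(L,p)$, which proves the claim. ∎

### A.7 Proof of Proposition 8

Keep $h,r,D,M$ and the groups of Section A.5. For every $d$, use the coding $x=2(z-1)^2-1\in\{-1,1\}$. In (10), take independent fair signs $\boldsymbol\omega$, conditioned on $\max|f_{\boldsymbol\omega}|\le1/2$. For small $c_1$, Hoeffding's inequality shows that this event has probability at least $1-2^{dr+1}e^{-1/(8h)}\ge1/2$.

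Under the alternative, choose the causal positions $\mathbf l$ as before, and let $Y\in\{-1,1\}$ have conditional mean $g=f_{\boldsymbol\omega}$. Under the null, $Y$ is a fair sign independent of $\mathbf Z$. These populations lie in $\mathcal P(1,p)$ and have $H^2=h$ and $H^2=0$, respectively.

For fixed positions, the likelihood ratio is
$$
\Lambda_{\mathbf l}=\mathbb E_{\boldsymbol\omega}\prod_{i=1}^n\big(1+Y_ig(\mathbf Z_i)\big).
$$
Under the null, take its ANOVA decomposition in the genotype columns, conditionally on the phenotypes:
$$
\Lambda_{\mathbf l}=\sum_{I\subseteq[d]\times[r]}\Lambda^I_{\mathbf l}.
$$
Here $\Lambda_{\mathbf l}^\emptyset=1$. The component $\Lambda^I_{\mathbf l}$ depends on $\mathbf l$ only through $\mathbf l_I$, and components attached to different sets of columns are orthogonal.

Averaging over the columns outside $I$ deletes from $g$ every monomial not contained in $I$. At most $|I|^d$ monomials remain. Let $\boldsymbol\omega'$ be an independent copy of $\boldsymbol\omega$. With the sum below running over the remaining monomials,
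$$
\mathbb E_0(\Lambda^I_{\mathbf l})^2\le\mathbb E_{\boldsymbol\omega,\boldsymbol\omega'}\Big(1+\frac hD\sum\omega_{j_1\dots j_d}\omega'_{j_1\dots j_d}\Big)^n\le4\exp\left(\frac{n^2h^2|I|^d}{2D^2}\right).
$$
The factor $4$ removes the conditioning on the signs. For $|I|\le m$, the assumption on $n$ makes the last expression at most $4p^{|I|/10}$.

The components of $\mathbb E_{\mathbf l}\Lambda_{\mathbf l}-1$ that involve at most $m$ columns therefore have total squared norm
$$
\sum_{1\le|I|\le m}M^{-|I|}\,\mathbb E_0(\Lambda^I_{\mathbf l})^2\le4\sum_{t\ge1}\left(\frac{drp^{1/10}}M\right)^t\le Cp^{-1/10}.
$$
An $m$-locus statistic $F$ is orthogonal to all other components. With $\mathbb E_1$ denoting expectation under the alternative mixture, Cauchy–Schwarz gives
$$
|\mathbb E_1F-\mathbb E_0F|\le Cp^{-1/20}\sqrt{\mathrm{Var}_0[F]} .
$$
If $F$ had root mean squared error at most $\rho$ throughout the class, the left side would be at least $8\rho$ and the right side at most $Cp^{-1/20}\rho$. This is impossible for small $\rho_0$, because $p\ge\rho_0^{-5/2}$. ∎
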